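# Limits of Repeated Splitting in the Distillation Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The distillation decision tree of Lu and Lee stabilizes each split by fitting $N$ stumps, each to $n$ pseudo samples, and taking the mode or mean of their splits. We study how much any such use of repeated splits can achieve, for bounded teachers and least-squares stumps that report a sampled threshold. We construct two teachers whose optimal splits differ although their split distributions are almost identical. Consequently, over teachers with a quadratic margin, no rule that sees only the $N$ splits improves on the worst-case threshold error $n^{-1/3}$ of one stump, provided $\log N=o(n^{2/9})$. For each such rule, one fixed teacher forces this error for infinitely many $n$. The corresponding results hold for every margin exponent above one.

In the other direction, suppose that a window of thresholds with sampling mass $w$ captures the stump with probability $\rho\ge1/4$. The captured splits then have mean excess squared error $O(1/n+\sqrt{w/n}+(1/2-\rho)_+/\sqrt n)$, in any dimension and without uniqueness or margin assumptions. Examples show that each of the three terms is needed.

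**Keywords:** Knowledge distillation, Decision tree, Split stability, Minimax lower bound, Divide and conquer.

## 1 Introduction

A black-box model can be explained by querying it on artificial inputs and fitting a decision tree to the answers. Such an explanation is useful only if it reflects the model more than the inputs that happened to be drawn. Bastani et al. (2017) proved that an extracted tree approaches the exact greedy tree when optimal splits are unique. Zhou et al. (2018) chose the number of queries by testing whether a split would be selected again.

Lu and Lee (2022) proposed the distillation decision tree (DDT). At each node, their algorithm fits $N$ independent stumps and keeps the split of each. They call the distribution of these splits the *two-level stability*, and they select its mode or mean. They state a convergence rate of $O(n^{-1})$ for a teacher reduced to one covariate by exact integration. The stumps in the algorithm, however, are fitted to raw pseudo data, where the other covariates act as noise. The usual rate is then $n^{-1/3}$ (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). It is natural to ask whether repetition can recover the difference.

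There is some evidence that it can. Averaging improves cube-root estimators for a fixed smooth model (Shi et al., 2018; Banerjee et al., 2019), and selecting the mode improves the tails of the excess risk (Qian et al., 2024). The closest negative result is also due to Banerjee et al. (2019). They show that averaging isotonic estimators has worse maximal risk than pooling the data. That theorem concerns the average. It leaves room for the mode, the median, or a bias correction computed from the whole split distribution.

This paper gives a lower bound against all such rules. Under a margin condition of exponent $\kappa>1$, one stump has worst-case threshold error of order $n^{-1/(2\kappa-1)}$. We prove that no function of the repeated splits does better, even with $\exp(n^a)$ repetitions for a suitable $a>0$. The main step is a fixed-point construction that matches the split distributions of two discontinuous teachers, including their shape at the scale $1/n$.

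We also determine what the two-level stability does guarantee. If one split, or one window of mass $O(1/n)$, captures half of the stumps, then the captured splits have mean excess squared error $O(1/n)$. If it captures only 49% of them, every rule can suffer an excess error of order $n^{-1/2}$, however large $N$ is. To our knowledge, both the lower bound and this threshold are new.

Section 2 gives the setting, and Section 3 states the lower bound. Section 4 treats the guarantee and an algorithm that attains it. Section 5 concludes. All proofs are in Appendix A.

## 2 Repeated Splitting

### 2.1 Stumps and Regret

Fix a node, and let $P$ be the known sampling distribution of the covariates $\mathbf x=(x_1,\dots,x_p)$ at that node. A *teacher* is a measurable function $y=f(\mathbf x)$ with values in $[-1,1]$. A *split* $s=(j,t)$ has children $\{x_j\le t\}$ and $\{x_j>t\}$. Its squared error is

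$$L(s)=\min_{\alpha,\beta}\mathbb E\big[(y-\alpha)^2\mathbf 1\{x_j\le t\}+(y-\beta)^2\mathbf 1\{x_j>t\}\big].$$

Its *gain* is $G(s)=\operatorname{Var}(y)-L(s)$, and its *regret* is $R_f(s)=L(s)-\inf L$. We write $s_f^*$ for the optimal split when it is unique. For a teacher with values in $\{0,1\}$, this criterion is equivalent to the weighted Gini index.

Let $\hat L$ and $\hat G$ be the empirical versions based on $n$ independent pseudo samples. The *stump* $\hat s$ minimizes $\hat L$ among splits with two nonempty children, with ties broken uniformly at random. If no such split exists, it reports a missing value. As in Lu and Lee (2022), the reported threshold is the largest sampled value in the left child.

### 2.2 Aggregation Rules

**Definition 2.1 (Two-level stability).** The two-level stability $Q_f$ is the distribution of $\hat s$ at sample size $n$. Its first level is the law of the covariate. Its second level is the conditional law of the threshold.

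**Definition 2.2 (Aggregation rule).** An $(n,N)$-rule is a possibly randomized function that maps $N$ independent draws from $Q_f$ to a split $\tilde s$. It may depend on $n$, $N$ and $P$.

The mode and the mean used in DDT induction are $(n,N)$-rules. So is the rule that keeps the first stump and discards the others.

Below, TV denotes total variation distance, and $c,C$ denote positive constants that may change from line to line.

## 3 Lower Bounds for Split Convergence

In this section $\mathbf x$ is uniform on $[0,1]^2$. The distance $d(s,s')$ is $|t-t'|$ if the two splits use the same covariate, and $1$ otherwise.

### 3.1 Two Teachers with Almost the Same Stability

**Theorem 3.1 (Indistinguishable teachers).** *There are absolute constants $c,C$ such that, whenever $C/n\le w\le c$, there are teachers $f_A,f_B$ with the following properties.*

1. *Their optimal splits are unique and equal $(1,\frac12-w)$ and $(1,\frac12+w)$.*
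2. *For each teacher, $R_f(s)\ge c\sqrt{w/n}$ whenever $d(s,s_f^*)\ge w$.*
3. *$\mathrm{TV}(Q_{f_A},Q_{f_B})\le\exp(-c(nw)^{1/3})$. Each law also gives at most this much probability to the complement of $\{1\}\times[\frac12-2w,\frac12+2w]$.*

*Hence, if $N\le\frac13\exp(c(nw)^{1/3})$, every $(n,N)$-rule satisfies*

$$d(\tilde s,s_f^*)\ge w\quad\text{and}\quad R_f(\tilde s)\ge c\sqrt{w/n}$$

*with probability at least $1/3$ under one of the two teachers.*

The proof is in Appendices A.2 and A.3.

Each teacher has three competing thresholds. The best one is strongly correlated with its neighbor and loses votes to it. We tune this loss so that the two outer thresholds win equally often, although one of them is better. The other teacher reverses their roles.

Matching these three probabilities is not enough. The position of the reported threshold near each jump depends on the sample counts, and so carries information about the teacher. Many repetitions could extract it. The fixed-point argument removes this information.

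### 3.2 Convergence Rates

For $\kappa>1$, let $\mathcal M_\kappa$ be the class of teachers with a unique optimal split and

$$R_f(s)\ge\tfrac12\,d(s,s_f^*)^\kappa\quad\text{for all }s.$$

The case $\kappa=2$ is the quadratic margin. Put $r_n=n^{-1/(2\kappa-1)}$.

**Theorem 3.2 (One stump is rate optimal).** *Let $\kappa>1$ and $\log N_n=o((nr_n)^{1/3})$. There are constants $c,C$, depending only on $\kappa$, such that the following hold.*

1. *A single stump satisfies $\mathbb E\,d(\hat s,s_f^*)\le Cr_n$ for all $f\in\mathcal M_\kappa$ and $n\ge2$.*
2. *For all large $n$, every $(n,N_n)$-rule satisfies $\sup_{f\in\mathcal M_\kappa}\mathbb E\,d(\tilde s,s_f^*)\ge cr_n$.*
3. *For every sequence of $(n,N_n)$-rules there is one teacher $f\in\mathcal M_\kappa$, not depending on $n$, such that $\mathbb P(d(\tilde s,s_f^*)\ge cr_n)\ge1/4$ for infinitely many $n$.*

The proof is in Appendix A.3.

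By part 1, a stump fitted to all $nN$ pseudo samples has error $O((nN)^{-1/(2\kappa-1)})$. Reducing each batch to its split therefore loses the whole factor $N^{1/(2\kappa-1)}$ in the worst case. By part 3, a unique optimal split does not give the rate $O(n^{-1})$ for any of these rules, even when the teacher is held fixed.

## 4 What Split Stability Guarantees

### 4.1 A Bound on the Regret

Now let $P$ and $p$ be arbitrary. A *window* is a set of splits $W=\{j\}\times[a,b]$, and its *width* is $P(a<x_j\le b)$. A single split is a window of width zero. Define

$$B(n,w,\rho)=\frac1n+\sqrt{\frac wn}+\frac{(1/2-\rho)_+}{\sqrt n}.$$

**Theorem 4.1 (Stability bounds regret).** *There is an absolute constant $C$ such that, for every $P$, every teacher, every $n$, and every window $W$ of width at most $w$ with $Q_f(W)\ge\rho\ge1/4$,*

$$\mathbb E[R_f(\hat s)\mid\hat s\in W]\le C\,B(n,w,\rho).$$

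The proof is in Appendix A.4.

On a unit range, Lu and Lee propose a confidence interval of length $3/n$. Theorem 4.1 attaches a checkable guarantee to that length: if a fixed interval of that length captures half of the stumps, their mean regret is $O(1/n)$. The guarantee concerns regret. It does not assert that the interval covers the optimal threshold.

### 4.2 An Algorithm

> **Algorithm W: Window selection**
>
> **Data:** A width $w$ and the splits of $N$ independent stumps.
>
> **Result:** One split.
>
> 1. Find a window of width at most $w$ that contains the largest number of the first $\lfloor N/2\rfloor$ splits.
> 2. Return the first of the remaining splits that lies in this window. If there is none, return an arbitrary split.

**Corollary 4.2.** *Suppose $N\ge n\ge2$ and some window of width at most $w$ has probability at least $\rho\ge1/3$. Then Algorithm W satisfies $\mathbb E R_f(\tilde s)\le CB(n,w,\rho)$, with $C$ absolute.*

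The proof is in Appendix A.4.

### 4.3 Sharpness

Theorem 3.1 accounts for the term $\sqrt{w/n}$. The other two terms already arise from a choice among binary covariates.

**Theorem 4.3 (Categorical splits).** *Let $\mathbf x$ be uniform on $\{-1,1\}^3\times[0,1]$. In each case below there are two teachers under which some single split has probability at least $\rho$, and which have the stated properties.*

1. *If $1/3\le\rho\le1/2-C/\sqrt n$, then $Q_{f_A}=Q_{f_B}$ exactly, and every split has regret at least $c(1/2-\rho)/\sqrt n$ under one of the teachers. Here $c,C$ are absolute.*
2. *If $\rho<1$ is fixed and $n$ is large, then $\mathrm{TV}(Q_{f_A},Q_{f_B})\le e^{-cn}$, and every split has regret at least $c/n$ under one of the teachers. Here $c$ depends on $\rho$.*

**Corollary 4.4 (Minimax regret).** *Fix $K\ge1$. There is a constant $C_K$ such that the following holds for large $n$. Let $n\le N\le n^K$, let $1/3\le\rho\le0.99$, and let $0\le w\le1/n$ or $C_K(\log n)^3/n\le w\le1$. Then, up to absolute constants,*

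$$\sup_P\ \inf_{(n,N)\text{-rules}}\ \sup_f\ \mathbb E R_f(\tilde s)\asymp B(n,w,\rho).$$

*The inner supremum is over teachers for which some window of width at most $w$ has probability at least $\rho$. The lower bound uses only uniform sampling and at most four covariates.*

The proofs are in Appendix A.5.

## 5 Conclusion

Repeated splitting reduces the variation of a DDT between runs. In the ranges of Theorem 3.2, it does not improve the worst-case convergence rate, whereas pooling the same pseudo data does. Repetition remains useful as a diagnostic, because a narrow window with a majority certifies small regret.

The lower bounds concern real-valued, discontinuous teachers, and rules that see only splits computed at a common sample size. They do not cover rules that also retain fitted values or gains. They are consistent with the benefits of averaging for smooth models. Theorems 3.1 and 3.2 use the threshold convention of Section 2.1, and we do not know whether their restriction on $N$ can be removed.

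## A Proofs

### A.1 Tools

Let $P_n$ be the empirical measure, let $\nu=P_n-P$, and put $U_E=|\nu\mathbf 1_E|+|\nu(y\mathbf 1_E)|$. For a statistic $V$, let $V^{(i)}$ be its value after the $i$th sample is replaced by an independent copy. Define the seminorm

$$\|V\|_*=(\mathbb EV^2)^{1/2}+\Big(\sum_i\mathbb E(V-V^{(i)})^2\Big)^{1/2}.$$

**Normal approximation.** Let $\xi_i$ be a centered function of the $i$th sample, with $\sum_i\mathbb E\xi_i^2=1$, and let $\Delta$ be a statistic. By Chen and Shao (2007, Theorem 2.1), the Kolmogorov distance between $\sum_i\xi_i+\Delta$ and the standard normal law is at most

$$6.1\sum_i\mathbb E|\xi_i|^3+\mathbb E\Big|\Delta\sum_i\xi_i\Big|+\sum_i\mathbb E|\xi_i(\Delta-\Delta^{(i)})|.$$

Let $S=\nu g$ with $|g|\le4$ and $\sigma^2=\operatorname{Var}S>0$. The Cauchy–Schwarz inequality then gives

$$\sup_z|\mathbb P(S+\Delta\le z)-\Phi(z/\sigma)|\le C\,(n^{-1}+\|\Delta\|_*)/\sigma.\tag{1}$$

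**Moments.** If $|g|\le\mathbf 1_E$ and $P(E)=q$, then

$$\|\nu g\|_*\le C\sqrt{q/n},\qquad\|(\nu g)^2\|_*\le Cq/n\quad\text{(the latter for }q\ge1/n).\tag{2}$$

The first bound is immediate. For the second, $\mathbb E(\nu g)^4\le C(q^2/n^2+q/n^3)$. Replacing sample $i$ changes $(\nu g)^2$ by at most $n^{-1}|g_i-g_i'|(2|V_i|+4/n)$, where $V_i$ is $\nu g$ without its $i$th centered term. By independence, this change has second moment at most $C(q/n^2)(q/n+n^{-2})$. Summing over $i$ proves (2).

**Lemma A.1 (Local expansion).** *For each window $W$ of width at most $w$, there are a nonrandom function $\ell_W$ with values in $[0,4]$ and a statistic $\Delta_W\ge0$ such that*

$$\sup_{s\in W}|\hat L(s)-L(s)-\nu\ell_W|\le\Delta_W,\qquad\|\Delta_W\|_*\le C(\sqrt{w/n}+1/n).$$

*Proof.* We may assume $w\ge1/n$. Write $W=\{j\}\times[a,b]$, and let $E$ range over the two children of $(j,a)$. Let $q_E(t)$ and $\mu_E(t)$ be the mass and mean of the corresponding child of $(j,t)$, with mean zero for a null child. We omit the argument when $t=a$.

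For $t\in[a,b]$ the corresponding children differ by $\{a<x_j\le t\}$. Therefore

$$|q_E(t)-q_E|\le w,\qquad q_E|\mu_E(t)-\mu_E|=\big|P[(y-\mu_E(t))\mathbf 1\{a<x_j\le t\}]\big|\le2w.$$

Let $\ell_{t,v}$ be the squared loss of the split $(j,t)$ with leaf values $v_E\in[-1,1]$. Put $\ell_W=\ell_{a,\mu}$ and $M=4\sup_{t\in[a,b]}U_{\{a<x_j\le t\}}$. Then

$$P\ell_{t,v}=L(j,t)+\sum_Eq_E(t)(v_E-\mu_E(t))^2,$$

$$|\nu\ell_{t,v}-\nu\ell_W|\le M+2\sum_E|v_E-\mu_E|U_E.$$

Set $\Delta_W=M+\sum_E\Delta_E$, where

$$\Delta_E=\begin{cases}4U_E,&q_E<2w,\\[2pt] \dfrac{4wU_E+4(\nu\mathbf 1_E)^2+4(\nu(y\mathbf 1_E))^2}{q_E},&q_E\ge2w.\end{cases}$$

Choosing $v_E=\mu_E(t)$ gives the upper bound on $\hat L(j,t)=\min_vP_n\ell_{t,v}$. For the lower bound, use $|v_E-\mu_E|\le2$ in the first case. In the second case use $q_E(t)\ge q_E/2$ and $2xU_E-q_Ex^2/2\le2U_E^2/q_E$, with $x=|v_E-\mu_E(t)|$.

By (2), $\|\Delta_E\|_*\le C\sqrt{w/n}$. Symmetrization, followed by Doob's inequality along the sorted sample, gives $\mathbb EM^2\le Cw/n$. Replacing one sample changes $M$ by at most $C/n$, and only if the old or new sample has $a<x_j\le b$. Thus $\|M\|_*\le C\sqrt{w/n}$. ∎

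**Uniform deviation.** For $p\le4$, let $\zeta$ be the supremum of $U_E$ over all children of all splits. The same symmetrization gives $\mathbb E\zeta\le C/\sqrt n$. Also, $\hat L-P_ny^2$ and $L-Py^2$ differ by at most $4\zeta$. With the bounded differences inequality, we obtain

$$\mathbb P(\zeta>u)\le Ce^{-cnu^2},\qquad R_f(s)\le8\zeta\ \text{ for every minimizer }s\text{ of }\hat L.\tag{3}$$

**Two-point bound.** For disjoint sets of splits $S_A,S_B$, Le Cam's inequality shows that every $(n,N)$-rule satisfies

$$\mathbb P_{f_A}(\tilde s\notin S_A)+\mathbb P_{f_B}(\tilde s\notin S_B)\ge1-N\,\mathrm{TV}(Q_{f_A},Q_{f_B}).\tag{4}$$

### A.2 The Construction

Let $\mathbf x$ be uniform on $[0,1]^2$. For a teacher $g$, put $\bar g(t)=\int_0^1g(t,x_2)\,dx_2$. Let $\alpha_g(t),\beta_g(t)$ be the left and right means at the split $(1,t)$, and let $\theta_g=(\alpha_g+\beta_g)/2$. The gain is continuous in the threshold and absolutely continuous inside $(0,1)$, with

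$$\frac{d}{dt}G(1,t)=2(\beta_g(t)-\alpha_g(t))(\theta_g(t)-\bar g(t))\quad\text{a.e.}\tag{5}$$

Call $g$ *sharp* if it has a unique optimal split $(1,t_0)$ with $0<t_0<1$, if $\beta_g(t_0)-\alpha_g(t_0)>1$, and if for some $\eta>0$

$$\bar g\le\theta_g(t_0)-\eta\ \text{ on }(t_0-\eta,t_0),\qquad\bar g\ge\theta_g(t_0)+\eta\ \text{ on }(t_0,t_0+\eta).$$

**Lemma A.2 (Local modification).** *There is an absolute $\gamma>0$ with the following property. For each sharp $g$ there is $c_g>0$ such that, whenever $w\le c_g$ and $nw\ge1/c_g$, there are sharp teachers $f_A,f_B$ that satisfy:*

1. *Both equal $g$ outside the strip $|x_1-t_0|\le\sqrt w$. Their optimal splits are $(1,t_0-w)$ and $(1,t_0+w)$.*
2. *For both, with $d=d(s,s_f^*)$, we have $R_f(s)\ge\gamma\sqrt{w/n}\,\min(1,d/w)$ for all $s$, and $R_f(s)\ge c_gd$ when $d\ge4w$.*
3. *$\mathrm{TV}(Q_{f_A},Q_{f_B})\le\exp(-c_g(nw)^{1/3})$. Each law gives at most this much probability to the complement of $\{1\}\times[t_0-2w,t_0+2w]$.*

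*Proof.* Put $\theta_0=\theta_g(t_0)$ and $\Gamma=\beta_g(t_0)-\alpha_g(t_0)$. Since $\Gamma>1$, we have $|\theta_0|<1/2$. Set

$$m=(nw)^{1/3},\qquad h=m/n,\qquad\delta=\sqrt{w/n},\qquad\varepsilon=1/(24m).$$

Limits are taken as $w\to0$ and $m\to\infty$, and constants may depend on $g$. Note that $h=o(\delta)$, $\delta=o(w)$ and $\delta=o(\varepsilon)$. We run the construction twice, with amplitudes $(a_1,a_2)=(\frac14,\frac12)$ in case A and $(\frac12,\frac14)$ in case B.

**Step 1: A Gaussian comparison.** Let $\xi_1,\xi_2$ be independent standard normal variables. For $z\in\mathbb R^2$ put

$$Z_1=0,\qquad Z_{k+1}=Z_k+z_k+a_k\xi_k\quad(k=1,2).$$

Let $\pi_j(z)>0$ be the probability that $Z_j$ is the largest. In case A,

$$\pi_1(0)-\pi_3(0)=\tfrac14\big[\mathbb P(a_1|\xi_1|>a_2|\xi_2|)-\mathbb P(a_1|\xi_1|<a_2|\xi_2|)\big]<0.$$

Thus $\pi_1<\pi_3$ at $(-z'',z'')$ for some small $z''>0$. At $(-z',z'')$ we have $\pi_1\to1$ as $z'\to\infty$. Hence $\pi_1=\pi_3$ at some $z^*=(-z',z'')$ with $z'>z''$.

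In case B take $z^*=(-z'',z')$, which reverses the order of the three candidates. Both cases then have the same vector $\pi^*=\pi(z^*)$. The largest mean belongs to $Z_1$ in case A and to $Z_3$ in case B.

Put $\gamma=(z'-z'')/2$. Choose a closed disc $\mathcal K$ centered at $z^*$ on which that mean leads the other two by at least $\gamma$, and on which $\pi_j/\pi_j^*\in[0.95,1.05]$.

The map $\Pi=(\pi_2+\pi_3,\pi_3)$ is the gradient of $z\mapsto\mathbb E\max_jZ_j$, a standard fact about discrete choice (McFadden, 1981). This function is strictly convex. Indeed, on any segment the maximum is convex, and with positive probability it is not affine. Therefore

$$\min_{z\in\partial\mathcal K}\langle\Pi(z)-\Pi(z^*),\,z-z^*\rangle>0.\tag{6}$$

**Step 2: Three tied splits.** Let $t_1=t_0-w$, $t_2=t_0$ and $t_3=t_0+w$. Given $\omega_1,\omega_2\in[w/4,3w/4]$, redefine $g$ in the strip as follows.

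| Range of $x_1$ | Value | Zone |
|---|---|---|
| $[t_0-\sqrt w,\ t_1]$ | $\theta_0-\frac12$ | low |
| $(t_k,\ t_k+\omega_k]$, $k=1,2$ | $\theta_0+a_k$ | high |
| $(t_k+\omega_k,\ t_{k+1}]$, $k=1,2$ | $\theta_0-a_k$ | low |
| $(t_3,\ t_0+\sqrt w]$ | $\theta_0+\frac12$ | high |

The $j$th low zone ends at $t_j$.

We need an expansion of gain differences. Take any law of $(\mathbf x,y)$ and thresholds $t<t'$. Let $q$ and $b$ be the masses of $\{x_1\le t\}$ and $\{t<x_1\le t'\}$. Let $\sigma$ and $r$ be the integrals of $y-\theta_0$ over these sets, and let $\mu$ be its total integral. With $V=(q,\sigma,\mu)$, the gain at $t'$ minus the gain at $t$ is

$$D(V,b,r)=H(q+b,\sigma+r,\mu)-H(V),\qquad H(V)=\frac{\sigma^2}q+\frac{(\mu-\sigma)^2}{1-q}.$$

Let $V_0$ be the value of $V$ for $g$ at $t_0$. At $V_0$ we have $\partial_qH=0$ and $\partial_\sigma H=-2\Gamma$. Near $V_0$ we have $\nabla_VD=O(|b|+|r|)$. So, for two arguments with $V,V'=V_0+o(1)$ and $b,r,b',r'=O(w)$, the mean value theorem gives

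$$D(V,b,r)-D(V',b',r')=-2\Gamma(r-r')+o(|r-r'|+|b-b'|)+O(w|V-V'|).\tag{7}$$

Comparing with $D(V,0,0)=0$, we find that the modified teacher satisfies

$$G(1,t_{k+1})-G(1,t_k)=-2\Gamma a_k(2\omega_k-w)+o(w).$$

This has opposite signs at $\omega_k=w/4$ and $\omega_k=3w/4$. By the Poincaré–Miranda theorem, both differences vanish at some $\omega^\circ$. Necessarily $\omega_k^\circ=w/2+o(w)$. Call the resulting teacher $f^\circ$, and put $\theta_j=\theta_{f^\circ}(t_j)=\theta_0+o(1)$ for $j=1,2,3$.

**Step 3: A family of teachers.** Take $z\in\mathcal K$ and measurable functions $\lambda_1,\lambda_2,\lambda_3:[0,h)\to[\frac14,\frac34]$. Define $f=f_{z,\lambda}$ by the table with

$$\omega_k=\omega_k^\circ-\delta z_k/(2a_k),$$

and make one further change in each *buffer* $(t_j-h,t_j]$. At $x_1=t_j-u$, keep the low value if $x_2\le\lambda_j(u)$. Otherwise use the value $\theta_j+\varepsilon$, which we call *weak*. All estimates below are uniform in $(z,\lambda)$.

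Relative to $f^\circ$, the integral $r$ over $(t_k,t_{k+1}]$ changes by $-\delta z_k+O(h)$, and $V$ changes by $O(\delta)$. By (7),

$$G(1,t_{k+1})-G(1,t_k)=2\Gamma\delta(z_k+o(1)).\tag{8}$$

Fix an open interval $I$ around $t_0$ whose closure lies in $(t_0-\eta,t_0+\eta)\cap(0,1)$. Take it small enough that $|\theta_g-\theta_0|\le\eta/4$ and $\beta_g-\alpha_g>1$ on the closure. Since $\|f-g\|_1\to0$, gains converge uniformly over all splits, and child means converge uniformly on $I$. Uniqueness of the optimal split of $g$ and formula (5) give three facts.

- Every split outside $\{1\}\times I$ has regret at least a positive constant.
- In $I$ but outside the strip, the gain increases toward the strip with slope at least $\eta$.
- In the strip, the slope is at least $1/10$ on low zones and at most $-1/10$ on high zones. This includes the buffers, where $\bar f\le\theta_0-\frac1{16}+o(1)$.

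The only local maxima in $I$ are therefore $t_1,t_2,t_3$. By (8), the best is $t_1$ in case A and $t_3$ in case B, with a lead of at least $\gamma\delta$.

Within distance $w/4$ of the best split, the regret is at least $d/10$. Elsewhere it is at least $\min(w/40,\gamma\delta)=\gamma\delta$. If $d\ge4w$, a threshold in $I$ is at least $d/2$ away from $[t_1,t_3]$, so its regret is at least $cd$. This proves properties 1 and 2 for every member of the family. Each member is sharp, because its optimal threshold has a buffer on the left and a high zone on the right.

**Step 4: Where the stump splits.** Call a sample point in the strip low, high or weak according to its value. Let $T_j$ be the position of the last low point in buffer $j$, or $t_j-h$ if there is none. Choose $J$ uniformly among the maximizers of $\hat G(1,T_j)$.

For a small constant $c'$, consider the following event: $\zeta\le c'\min(\sqrt w,\varepsilon)$, and each buffer contains at least one low point and at most $2m$ points. We have $nw=m^3$ and $n\varepsilon^2\ge m/576$. By (3) and the Chernoff bound, the event fails with probability at most $Ce^{-cm}$. We show that on this event every minimizer of $\hat L$ is one of the splits $(1,T_j)$.

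By (3) and property 2, a minimizer has the form $(1,\hat t)$ with $|\hat t-t_0|\le\sqrt w/2$. Its leaf values satisfy $\hat\alpha<\hat\beta$, and their midpoint is $\hat\theta=\theta_0+o(1)$. Hold the leaf values fixed and move one point from the right child to the left. Its squared error changes by $2(\hat\beta-\hat\alpha)(y-\hat\theta)$. Optimality thus implies:

- (a) The point at $\hat t$ has $y\le\hat\theta$.
- (b) Every run of points starting immediately after $\hat t$ has $\sum(y-\hat\theta)\ge0$.

By (a), $\hat t$ lies in a low zone, say the $j$th. By (b), the next point is not low. So the same partition of the sample is produced by a threshold in $[t_j-h,t_j]$. It follows that

$$|\hat\theta-\theta_j|\le C\zeta+O(\delta)\le\varepsilon/2.$$

Each weak point in buffer $j$ therefore has $y-\hat\theta\in[\varepsilon/2,3\varepsilon/2]$. By (a), the point at $\hat t$ is low, so $\hat t\le T_j$.

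If $\hat t<T_j$, the run in $(\hat t,T_j]$ contains a low point, no high point, and at most $2m$ weak points. Its sum is at most $-\frac14+o(1)+3m\varepsilon<0$, contrary to (b). Hence $\hat t=T_j$. We conclude that

$$\mathrm{TV}\big(Q_f,\ \text{law of }(1,T_J)\big)\le Ce^{-cm}.\tag{9}$$

**Step 5: Winning probabilities.** Put $\Lambda_j(u)=\int_0^u\lambda_j$. Form a sample from one low point at $t_j-u$ and $n-1$ independent draws, each conditioned not to be a low point in $(t_j-u,t_j]$. Let $\psi_j(u)$ be the probability that $J=j$ for this sample. For the original sample,

$$\mathbb P(J=j,\ t_j-T_j\in du)=n\lambda_j(u)(1-\Lambda_j(u))^{n-1}\psi_j(u)\,du,\qquad0\le u<h.\tag{10}$$

We claim that

$$\mathbb P(J=j)=\pi_j(z)+o(1),\qquad\sup_u|\psi_j(u)-\pi_j(z)|=o(1).\tag{11}$$

Apply (7) to the empirical law on $(T_k,T_{k+1}]$ and to $f^\circ$ on $(t_k,t_{k+1}]$. The buffers contain $O_P(m)$ points, whose contribution is $O_P(h)=o_P(\delta)$. The two values of $b$ differ by $O_P(\delta)$. The two values of $V$ differ by $O_P(n^{-1/2})$, and $wn^{-1/2}=o(\delta)$.

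The empirical integral of $y-\theta_0$ over $(t_k,t_{k+1}]$ has variance $a_k^2\delta^2(1+o(1))$. The covariance of the two integrals is $O(w^2/n)=o(\delta^2)$. Their summands are $O(1/n)=o(\delta)$, so the Lindeberg theorem applies. Along any sequence of parameters with $z$ convergent, we obtain

$$\Big(\frac{\hat G(1,T_{k+1})-\hat G(1,T_k)}{2\Gamma\delta}\Big)_{k=1,2}\ \Longrightarrow\ (z_k+a_k\xi_k)_{k=1,2}.$$

The sample defining $\psi_j(u)$ has one fixed point, and the law of each other point changes by at most $h$ in total variation. The relevant means change by $O(h)=o(\delta)$ and the variances by a factor $1+o(1)$. The same limit therefore holds along every sequence of values of $u$. Ties have probability zero in the limit, which proves (11).

**Step 6: The fixed point.** By (11), we may assume $\psi_j/\pi_j^*\in[0.9,1.1]$. Let $\phi(u)=\frac n2(1-u/2)^{n-1}$, and define

$$F_j(u)=k_j\Big[\frac{(1-h/2)^n}{\pi_j^*}+\int_u^h\frac{\phi(v)}{\psi_j(v)}\,dv\Big],$$

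where $k_j$ is chosen so that $F_j(0)=1$. Put $\Pi_n=(\mathbb P(J\ge2),\mathbb P(J=3))$. Consider the map $(z,\lambda)\mapsto(\tilde z,\tilde\lambda)$ given by

$$\tilde z=\operatorname{Proj}_{\mathcal K}\big(z-\Pi_n+\Pi(z^*)\big),\qquad\tilde\lambda_j=-\big(F_j^{1/n}\big)'.$$

The bracket in $F_j$ equals $(1-u/2)^n/\pi_j^*$ times a factor in $[1/1.1,\,1/0.9]$. Hence

$$F_j^{1/n}=1+o(1),\qquad\frac9{11}\le(2-u)\,\frac{-F_j'(u)}{nF_j(u)}\le\frac{11}9.$$

So $\tilde\lambda_j$ takes values in $[\frac14,\frac34]$, and the map preserves the parameter set.

Give each $\lambda_j$ the weak topology of $L^2[0,h)$. The parameter set is then convex, compact and metrizable. We check that the map is continuous.

Inside the strip, $y$ takes finitely many values, none of which depends on $(z,\lambda)$. Outside the strip, the law is fixed. Thus $(x_1,y)$ has a uniformly bounded density with respect to a fixed finite measure, and this density is weakly continuous in $(z,\lambda)$. For each fixed $u$, the same is true of the conditioned density in Step 5.

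Tensor products of uniformly bounded, weakly convergent densities converge weakly, as one sees by testing against product functions. Moreover, the probability that $J=j$ given the sample is a fixed bounded function of the pairs $(x_1,y)$. So $\Pi_n$ and each $\psi_j(u)$ are continuous in $(z,\lambda)$. By dominated convergence, $\tilde\lambda$ is continuous as a map into $L^2$.

The Schauder–Tychonoff theorem now gives a fixed point. If its coordinate $z$ lay on $\partial\mathcal K$, the projection would force $\langle\Pi_n-\Pi(z^*),z-z^*\rangle\le0$. This contradicts (6) and (11). Hence $z$ is interior, $\Pi_n=\Pi(z^*)$, and

$$\mathbb P(J=j)=\pi_j^*\quad\text{exactly}.$$

At the fixed point we also have $(1-\Lambda_j)^n=F_j$. The density (10) therefore equals $-F_j'\psi_j=k_j\phi$. Integrating gives

$$\pi_j^*=k_j\big(1-(1-h/2)^n\big)+\mathbb P(J=j,\text{ buffer }j\text{ has no low point}),$$

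so $|k_j-\pi_j^*|\le Ce^{-m/4}$.

Thus the law of $T_J$ is within $Ce^{-m/4}$ of the measure with density $\pi_j^*\phi(t_j-t)$ on buffer $j$. This measure is the same in cases A and B. Together with (9), this proves property 3 once $c_g$ is small enough. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 3.1.** The teacher $g_0=\operatorname{sign}(x_1-\frac12)$ is sharp, and Lemma A.2 gives the three properties. For the last assertion, apply (4) to the open balls of radius $w$ around the two optimal splits. ∎

**Proof of Theorem 3.2.**

*Part 1.* A split on the wrong covariate has regret at least $1/2$. By (3), it is chosen with probability at most $Ce^{-cn}$.

Let $W$ be the window of radius $w\ge r_n$ around $s_f^*$. If $\hat s\in W$, Lemma A.1 gives $R_f(\hat s)\le2\Delta_W$. The margin condition and Markov's inequality yield

$$\mathbb P\big(\hat s\in W,\ d(\hat s,s_f^*)>w/2\big)\le C\,\frac{w/n}{w^{2\kappa}}=C(r_n/w)^{2\kappa-1}.$$

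Multiply by $w$ and sum over $w=2^ir_n$, $i\ge0$. The sum is $O(r_n)$ because $\kappa>1$.

*Part 2.* Define $w$ by $(4w)^\kappa=\gamma\sqrt{w/n}$. Then $w=ar_n$ with $a$ depending only on $\kappa$.

Suppose $g$ is sharp and $R_g(s)\ge b\,d(s,s_g^*)^\kappa$ for all $s$, where $b\le1$. We claim that for any $b'<b$ and all large $n$, both teachers of Lemma A.2 satisfy this bound with constant $b'$. Write $d=d(s,s_f^*)$ and $d_0=c_g^{1/(\kappa-1)}$.

- If $d\le4w$, then $R_f(s)\ge(4w)^{\kappa-1}d\ge d^\kappa$.
- If $4w\le d\le d_0$, then $R_f(s)\ge c_gd\ge d^\kappa$.
- If $d\ge d_0$, uniform convergence of the gains gives $R_f(s)\ge bd^\kappa-o(1)\ge b'd^\kappa$.

This proves the claim. Also $N_n\mathrm{TV}(Q_{f_A},Q_{f_B})\to0$, by the assumption on $N_n$. By (4), for large $n$ every rule has error at least $w$ with probability at least $1/3$ under one of the two teachers.

The teacher $g_0$ has regret $|1-2t|/\max(t,1-t)$ at $(1,t)$, and regret $1$ on the second covariate. It satisfies the hypothesis with $b=1$, which proves part 2.

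*Part 3.* Start from $g_0$ and repeat the construction of part 2. We obtain sample sizes $n_1<n_2<\cdots$, widths $w_k=ar_{n_k}$, and sharp teachers $g_k$ with margin constants $\frac12+2^{-k-1}$. Under $g_k$, the given rule at $n_k$ has error at least $w_k$ with probability at least $1/3$. At each stage we take $n_k$ so large that

$$2\sqrt{w_k}\le2^{i-k}\min\Big(\frac{w_i}2,\ \frac1{12\,n_iN_{n_i}}\Big)\quad\text{for }1\le i<k.$$

The modified strips have summable masses. Hence $g_k$ converges almost everywhere to a teacher $f$, and the gains converge uniformly. The optimal thresholds converge as well, so $f\in\mathcal M_\kappa$.

We have $d(s_f^*,s_{g_k}^*)\le w_k/2$, and $f$ differs from $g_k$ on a set of mass at most $1/(12n_kN_{n_k})$. With probability at least $11/12$, no pseudo sample falls in that set. Under $f$, the error at $n_k$ is therefore at least $w_k/2$ with probability at least $\frac13-\frac1{12}=\frac14$. ∎

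### A.4 Proofs of the Upper Bounds

**Proof of Theorem 4.1.** Put $\delta=\sqrt{w/n}+1/n$. Fix any split $s'$ with $r:=\inf_WL-L(s')>0$. Apply Lemma A.1 to $W$ and to $\{s'\}$, and set

$$S=\nu(\ell_{\{s'\}}-\ell_W),\qquad\Delta=\Delta_W+\Delta_{\{s'\}},\qquad\sigma^2=\operatorname{Var}S\le16/n.$$

Then $\|\Delta\|_*\le C\delta$. On the event $\hat s\in W$ we have $\hat L(\hat s)\le\hat L(s')$, so $S+\Delta\ge r$. Thus

$$\tfrac14\le\rho\le\mathbb P(S+\Delta\ge r).$$

Markov's inequality for the second moment gives $r\le2(\sigma+C\delta)$. If $\sigma\le\delta$, then $r\le C\delta$. Otherwise $r/\sigma$ is bounded by an absolute constant, and (1) gives

$$\rho\le1-\Phi(r/\sigma)+C\delta/\sigma\le\tfrac12-cr/\sigma+C\delta/\sigma.$$

In both cases $r\le C\big(\delta+(\frac12-\rho)_+\sigma\big)$. Taking the supremum over $s'$ shows that $\inf_WR_f\le CB(n,w,\rho)$.

Finally, on $\hat s\in W$, Lemma A.1 gives $R_f(\hat s)\le\inf_WR_f+2\Delta_W$. The result follows because $\mathbb E[\Delta_W\mid\hat s\in W]\le4\,\mathbb E\Delta_W\le C\delta$. ∎

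A normal limit was used earlier to relate stability to ties by Ben-David et al. (2007), in an asymptotic analysis of $k$-means clustering.

**Proof of Corollary 4.2.** Order the splits lexicographically, with the missing value last. Windows are intervals in this order. Let $Y$ be the largest difference, over all windows, between $Q_f$ and the empirical frequency in the first half. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(Y>u)\le2e^{-cNu^2}$, so $\mathbb EY\le C/\sqrt N$.

The selected window has probability at least $\rho-2Y$. Condition on the first half. If $Y\le1/24$, Theorem 4.1 applies to that window, and the second half misses it with probability at most $(3/4)^{N/2}$. Regret never exceeds $1$, so

$$\mathbb ER_f(\tilde s)\le CB(n,w,\rho)+C\,\mathbb EY/\sqrt n+Ce^{-cN}.$$

The last two terms are $O(1/n)$ because $N\ge n$. ∎

### A.5 Proofs of Sharpness

**Proof of Theorem 4.3.** Both constructions have the form $y=x_1\chi$, where $\chi$ depends only on $(x_1x_2,\,x_1x_3,\,x_4)$. Thus $\mathbb Ey=0$, and splits on $x_4$ have zero gain. For $j\le3$, call the nontrivial split on $x_j$ *split $j$*. Its gain is $b_j^2$ and its empirical gain is $\hat b_j^2$, where

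$$b_j=\mathbb E(yx_j),\qquad\hat b_j=\frac{P_n(yx_j)-\bar y\,\bar x_j}{\sqrt{1-\bar x_j^2}}.\tag{12}$$

Bars denote sample means.

*Part 1.* Put $\eta=\frac12-\rho\in[C/\sqrt n,\frac16]$. Taking $C$ large forces $n$ to be large. Define $u_3$ by $1-\Phi(u_3)=\eta$, so that $\frac12\le u_3\le\sqrt{\log n}$. Let $u_2\in[0,1]$, and define $\chi$ as follows.

- If $x_1=x_2=x_3$, then $\chi=1$.
- If $x_1$ differs from the other two, then $\chi=0$.
- If $x_k$ differs from the other two, with $k\in\{2,3\}$, then $\chi=1$ for $x_4\le\frac12+u_k/\sqrt n$ and $\chi=-1$ otherwise.

Then $b_j=\frac14+o(1)$ and $b_1-b_k=u_k/\sqrt n$. The vector $\big(y(x_1-x_2),\,y(x_1-x_3)\big)$ is bounded, and its covariance matrix differs from the identity by $O(\log n/n)$.

Outside an event of probability $Ce^{-cn}$, the stump chooses one of the three binary splits, all $\hat b_j$ are positive, and

$$|\hat b_j-P_n(yx_j)|\le\Delta:=C\Big(\bar y^2+\sum_{i\le3}\bar x_i^2\Big).$$

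By (2), $\|\Delta\|_*\le C/n$. For $j\ne k$, the variable $P_n(y(x_j-x_k))$ has variance at least $1/(2n)$. Applying (1) with the remainders $2\Delta$ and $-2\Delta$ shows that it lies in $[-2\Delta,2\Delta]$ with probability at most $C/\sqrt n$. Up to this probability, the stump is the unique maximizer of $P_n(yx_j)$.

We now use the Berry–Esseen theorem for convex sets (Bentkus, 2003). For standardized sums of $n$ i.i.d. vectors in the plane, it bounds the error by an absolute constant times the third absolute moment divided by $\sqrt n$. Put $D_k=u_k+\xi_k$, with $\xi_2,\xi_3$ independent standard normal. Then $Q_f(\text{split }1)-Q_f(\text{split }2)$ is within $C_0/\sqrt n$ of

$$F(u_2)=\mathbb P(D_2>0,\ D_3>0)-\mathbb P(D_2<0,\ D_2<D_3),$$

where $C_0$ is absolute.

At $u_2=0$, the first probability is $(1-\eta)/2$ and the second is $\frac12-\mathbb P(D_3<\xi_2<0)$. Given $D_3<0$, the variable $-D_3$ has density proportional to $e^{-x^2/2-u_3x}$ on $(0,\infty)$. It is therefore stochastically smaller than a half-normal variable. This gives $\mathbb P(D_3<\xi_2<0)\le\eta/4$, and so $F(0)\le-\eta/4$.

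The function $F$ is 1-Lipschitz, so $F(\eta/8)\le-\eta/8$. Also $F(1)>1/2$. The exact probabilities are continuous in $u_2$. If $C>8C_0$, they are therefore equal for some $u_2\in(\eta/8,1)$. Call that teacher $f_A$.

All other splits together have probability at most $\eta+O(n^{-1/2})\le2\eta$. So splits 1 and 2 each have probability at least $\rho$. Every split other than split 1 has regret at least $c\eta/\sqrt n$.

Obtain $f_B$ by exchanging $x_1$ and $x_2$. This exchanges two equal probabilities, so $Q_{f_B}=Q_{f_A}$. Under $f_B$, every split other than split 2 has regret at least $c\eta/\sqrt n$.

*Part 2.* Let $\chi=a$ if $x_1=x_2$, where $a\in(0,1)$ is a small constant. If $x_1\ne x_2$, let $\chi=-1$ for $x_4\le2\tau/n$, and $\chi=v/n$ otherwise. Then

$$b_1+b_2=a,\qquad b_1-b_2=(v-2\tau)/n+O(n^{-2}),\qquad b_3=0.$$

By (3), the stump chooses split 1 or split 2 except with probability $Ce^{-cn}$, where $c$ depends on $a$.

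Write $y=ay_0+y_1$, with $y_0=x_1\mathbf 1\{x_1=x_2\}$. Then $y_0x_1=y_0x_2$ and $P_n|y_1|=O_P(1/n)$. Formula (12) is linear in $y$, so

$$n(\hat b_1-\hat b_2)=v-2K_n+aY_n+o_P(1).$$

Here $K_n$ counts the samples with $\chi=-1$ and converges to a Poisson variable of mean $\tau$. The sequence $Y_n$ is tight and does not depend on $a,v,\tau$. Both $\hat b_1$ and $\hat b_2$ are positive with probability tending to one.

Fix $\tau_0\in(0,1/10]$ with $e^{-2\tau_0}>\rho$. Let $f_A$ have $(v,\tau)=(\tau_0,\tau_0)$. Let $f_B$ have $v=5\tau_0$ and $\tau\in[\tau_0/2,2\tau_0]$.

For $f_A$, and for $f_B$ at the two endpoints, the probability of split 1 can be made as close to $e^{-\tau}$ as we wish by taking $a$ small and then $n$ large. By continuity, some $\tau$ in the interval makes this probability equal under $f_A$ and $f_B$. The common value exceeds $\rho$. It follows that $\mathrm{TV}(Q_{f_A},Q_{f_B})\le e^{-cn}$ for large $n$, after decreasing $c$.

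Split 2 is optimal for $f_A$ and split 1 is optimal for $f_B$. In each case every other split has regret at least $a\tau_0/(2n)$. ∎

**Proof of Corollary 4.4.** The upper bound is Corollary 4.2. For the lower bound it suffices to obtain each term of $B$ separately, using (4).

- Part 2 of Theorem 4.3, with probability $0.99$, gives the term $1/n$.
- Part 1 of Theorem 4.3 gives the third term, unless $\rho>\frac12-C/\sqrt n$. In that case the third term is $O(1/n)$.
- If $w\le1/n$, the second term is at most $1/n$. Otherwise apply Theorem 3.1 with $\min(w/4,c)$ in place of $w$. For large $C_K$ and $n$, its condition on $N$ holds and its window has probability at least $0.99$. ∎
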